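\documentclass[11pt]{article}
\usepackage[margin=1truein]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{font=\upshape,label=(\alph*),topsep=0.4\baselineskip,itemsep=0pt,leftmargin=2em}
\setlist[itemize]{topsep=0.4\baselineskip,itemsep=0pt,leftmargin=1.5em}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tbeta}{\bar\beta}
\newcommand{\bc}{\beta_{\mathrm c}}

\title{Convexity Matters: The Exact Worst Case for\\ Naive $\beta$--$\delta$ Agents on Tasks with Convex Effort}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a task graph, a naive present-biased agent can pay exponentially more than necessary, however mild its bias. We determine what happens when work is divisible. We consider all deterministic tasks, in any dimension, whose plans form a compact convex set and whose cost at each step is the $\alpha$-th power of a convex effort, where $\alpha>1$. For naive $\beta$--$\delta$ agents, we prove that the worst case at every horizon is given by one-dimensional progress-based tasks with time-varying productivity. This yields the exact worst-case ratio of the agent's $\delta$-discounted cost to the optimum. With $\bc=(1-1/\alpha)^{\alpha-1}$, the ratio is bounded for $\beta>\bc$, grows like the square root of the horizon for $\beta=\bc$, and grows exponentially for $\beta<\bc$. The same threshold governs the reward needed to prevent abandonment. We also find the exact constant and the exact exponential rate for a class of discount functions that includes hyperbolic discounting when $\alpha\ge2$. Some assumption on the shape of the discount function is needed. A sufficiently mild bias has bounded cost under every log-convex discount function, whereas an arbitrarily mild bias can have exponential cost without log-convexity.
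\end{abstract}

\section{Introduction}
People who overweight the present keep revising their plans. Consider a student with several assignments, each with its own release date and deadline. Every day she does a little less than she intended the day before and spreads the shortfall over the days that remain. Each revision is cheap. Whether the revisions together cause a modest loss or an unmanageable backlog is a basic question about time inconsistency, and the answer tells a designer how much intervention is needed.

Kleinberg and Oren~\cite{ko} formalized this question through the \emph{cost ratio}, the cost that the agent pays divided by the least possible cost. In their model the agent follows a path in a directed acyclic graph and multiplies all future costs by $\beta<1$. Over $T$ steps the cost ratio can be as large as $\beta^{-(T-1)}$. Their model accommodates any task structure, but its choices are indivisible.

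Akagi, Marumo and Kurashima~\cite{amk} studied divisible work. In their \emph{progress-based task} the agent must accumulate a given amount of progress, and making progress $x$ in one step costs $x^\alpha$. They found the agent's trajectory in closed form and used it to analyze abandonment and rewards. Akagi and Kurashima~\cite{ak} extended the analysis to $\beta$--$\delta$ discounting. These results rest on a formula for one particular task. They do not apply to several deadlines, to capacity limits, or to progress that decays, a case that \cite{ak} leaves to future work.

This paper shows that progress-based tasks nevertheless control all of these cases. We call a task \emph{$\alpha$-convex} if its plans form a compact convex set and the cost of each step is the $\alpha$-th power of a nonnegative convex function. An agent's trajectory on such a task has no closed form in general, but we can compute its worst case exactly. Throughout, agents are naive, tasks are deterministic, and total costs are measured with the agent's long-run discount factor $\delta$. Put
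\[
 \bc\coloneqq(1-1/\alpha)^{\alpha-1},
\]
which equals $1/2$ for quadratic costs. We prove the following.
\begin{itemize}
\item \emph{Reduction to progress-based tasks.} Every sequence of positive costs that a $\beta$--$\delta$ agent pays on an $\alpha$-convex task is also paid on a progress-based task with time-varying productivity whose optimum is no larger. The same holds for hyperbolic agents when $\alpha=2$ (Theorem~\ref{thm:reduction}).
\item \emph{Cost ratio.} For $\beta$--$\delta$ agents the worst-case cost ratio is bounded if and only if $\beta>\bc$. For $\alpha=2$ and $T\to\infty$ it behaves as
\[
 \frac{\beta^2}{2\beta-1}\quad(\beta>\tfrac12),\qquad
 \sqrt{T/8}\quad(\beta=\tfrac12),\qquad
 \Theta\bigl((4\beta(1-\beta))^{-T}\bigr)\quad(\beta<\tfrac12).
\]
The threshold and the constant are the same for all discount functions in a class defined by complete monotonicity, which contains hyperbolic discounting when $\alpha\ge2$. We give the exact exponential rate throughout this class (Theorems~\ref{thm:main} and~\ref{thm:qh}).
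\item \emph{Task abandonment.} For a $\beta$--$\delta$ agent with $\beta\ge\bc$, a reward $1/\beta$ times as large as the one needed to start always suffices to finish. For $\beta<\bc$ the required factor is exponential in $T$, and a reward that is never paid can extract $\Theta(T)$ times its value in cost (Theorems~\ref{thm:gap} and~\ref{thm:exploit}).
\item \emph{General discount functions.} For every discount function, the worst-case cost ratio is the value of an explicit convex program. It is bounded for every log-convex discount function with a sufficiently mild bias. Without log-convexity it can be exponential for an arbitrarily mild bias (Theorems~\ref{thm:program} and~\ref{thm:shape}).
\end{itemize}
For example, with $\beta=0.7$ and $T=100$, the cost ratio on a task graph can exceed $10^{15}$. On a $2$-convex task of any length and dimension, it is at most $1.225$.

The appendix contains the proofs.

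\section{Related Work}
The discount functions that we treat include the quasi-hyperbolic, or $\beta$--$\delta$, function \cite{pp,laibson} and hyperbolic and generalized hyperbolic functions \cite{lp}. Prelec~\cite{prelec} identified log-convexity of the discount function with decreasing impatience.

Several ways of avoiding the exponential cost ratio of \cite{ko} are known. One can exclude large fan minors from the graph \cite{ko,tang}, restrict the distances to the goal for an agent with random bias \cite{gravin}, assume that the agent is sophisticated \cite{kor}, or let a designer cut each edge into many additional steps \cite{hs}. Fomin, Fraigniaud and Golovach~\cite{ffg} bound the ratio for combinatorial optimization tasks. We keep the agent naive and the number of steps fixed, and we place no restriction on the combinatorial structure of the task.

The closest work is \cite{amk,ak}, which builds on the cumulative procrastination model of O'Donoghue and Rabin~\cite{or}. Continuous-time versions appear in \cite{akk,akagi26}. All four papers of Akagi and coauthors concern a single progress variable. The number $\bc$ already occurs in \cite{amk,ak}, as a lower bound on the abandonment threshold of that task. To our knowledge, the worst case over convex tasks has not been determined before.

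Some of our ideas have precedents in other fields. The value $\bc=1/2$ for quadratic costs parallels the classical gain margin $(1/2,\infty)$ of continuous-time optimal regulators \cite{sa,glad}, and the telescoping argument for $\beta$--$\delta$ agents resembles relaxed dynamic programming \cite{gr}. For other discount functions we have to compare each plan with later plans as well. Computing a worst case by combining pairwise optimality conditions is the idea of performance estimation \cite{dt,thg}. Our weighted use of the arithmetic--geometric mean inequality follows standard proofs of Hardy's inequality. The signs of our multipliers come from a theorem of Liu and Pego~\cite{liupego} on moment sequences.

\section{Model}
\subsection{Convex Task}
Fix $\alpha>1$ and a horizon $T\in\Z_{>0}$. At each step $s=1,\dots,T$ the agent takes an action $a_s$ in a finite-dimensional real vector space. A \emph{plan} is a sequence $a=(a_1,\dots,a_T)$.

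\begin{definition}
An \emph{$\alpha$-convex task} consists of a nonempty compact convex set $K$ of plans and continuous costs $c_1,\dots,c_T\colon K\to[0,\infty)$. Each $c_s(a)$ depends only on $a_1,\dots,a_s$, and each \emph{effort} $c_s^{1/\alpha}$ is convex.
\end{definition}

The set $K$ consists of the plans that complete the task. The following tasks, with bounded actions, are covered.
\begin{itemize}
\item Divisible jobs with release dates, deadlines and daily capacities, where a step costs the $\alpha$-th power of the total work done in it. This is the cost structure of speed scaling \cite{yds}.
\item Tasks in which progress decays, such as $x_s=0.9x_{s-1}+a_s$ with $a_s\ge0$, cost $a_s^\alpha$, and targets for some of the $x_s$.
\item Linear dynamics with convex constraints and nonnegative convex quadratic costs, for $\alpha=2$.
\item Layered task graphs in which the agent may split a unit flow among paths, where the effort of a step is the flow-weighted length of the edges in its layer.
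\end{itemize}
A \emph{weighted progress-based task} has a goal $\theta>0$ and productivities $g_1,\dots,g_T>0$. Its plans and costs are
\[
 K=\Bigl\{a\in[0,\infty)^T:\sum_sa_s=\theta\Bigr\},\qquad c_s(a)=a_s^\alpha/g_s^{\alpha-1}.
\]
The task of \cite{amk,ak} is the case $g_s\equiv1$.

\subsection{Model Definition}
The agent discounts a cost $k$ steps ahead by
\[
 D(k)=\delta^kd_k,\qquad 0<\delta\le1,\qquad 1=d_0\ge d_1\ge\cdots,\qquad d_k>0.
\]
Here $\delta$ is the long-run discount factor and $(d_k)$ is the bias. We write
\[
 \beta\coloneqq\lim_{k\to\infty}d_k,\qquad \tbeta\coloneqq\beta^{1/(\alpha-1)},\qquad \phi_k\coloneqq d_k^{-1/(\alpha-1)},
\]
and we assume $\beta<1$. A \emph{$\beta$--$\delta$ agent} has $d_k=\beta>0$ for all $k\ge1$. A \emph{hyperbolic agent} has $\delta=1$ and $d_k=1/(1+\kappa k)$ with $\kappa>0$, so that $\beta=0$.

At step $t$ the agent chooses a plan $a^t$ that minimizes the \emph{perceived cost}
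\begin{equation}\label{eq:perceived}
 \sum_{s=t}^TD(s-t)\,c_s(a)
\end{equation}
among the plans $a\in K$ that agree with the $t-1$ actions already taken. It then takes the $t$-th action of $a^t$. We call the agent at step $t$ \emph{self $t$}, and we call $(a^1,\dots,a^T)$ a \emph{run}. Ties may be broken arbitrarily. The executed plan is $a^T$. Rewards and the option to quit are added in Section~\ref{sec:abandon}.

The \emph{long-run cost} of the run and the optimum are
\[
 J\coloneqq\sum_{s=1}^T\delta^{s-1}c_s(a^T),\qquad \OPT\coloneqq\min_{a\in K}\sum_{s=1}^T\delta^{s-1}c_s(a).
\]
If $\OPT=0$, then every self has perceived cost zero, and $J=0$.

\begin{definition}
The \emph{worst-case cost ratio} $C_T$ is the supremum of $J/\OPT$ over all runs on all $\alpha$-convex tasks with horizon $T$ and $\OPT>0$.
\end{definition}

Appending a free step shows that $C_T$ is nondecreasing in $T$.

\subsection{Reduction to Progress-based Tasks}
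\begin{theorem}\label{thm:reduction}
Suppose that $\phi_k=1+\kappa(1+p+\dots+p^{k-1})$ for all $k\ge1$, where $\kappa>0$ and $p\in[0,1]$. Consider a run on an $\alpha$-convex task in which every step has positive cost. Then there is a weighted progress-based task with the same horizon on which the agent pays the same cost at every step, and whose optimum is no larger.

Consequently, for every $T$, the ratio $C_T$ equals the supremum of $J/\OPT$ over weighted progress-based tasks.
\end{theorem}

The hypothesis holds with $p=0$ for every $\beta$--$\delta$ agent and every $\alpha$. It holds with $p=1$ for hyperbolic agents when $\alpha=2$. For these agents, additional dimensions and constraints never make the worst case worse.

\section{Cost Ratio}
Our main theorem applies to a larger class of discount functions.

\begin{definition}
The discount function is \emph{regular} if the increments of $\phi$ are completely monotone. That is, $\phi_{k+1}-\phi_k=\int_{[0,1]}p^k\,d\tau(p)$ for all $k\ge0$, for some nonzero finite positive measure $\tau$.
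\end{definition}

The discount functions of Theorem~\ref{thm:reduction} are those for which $\tau$ is a single atom. The generalized hyperbolic function $d_k=(1+\kappa k)^{-\gamma}$ is regular for $0<\gamma\le\alpha-1$, because $x\mapsto(1+\kappa x)^{\gamma/(\alpha-1)}$ then has a completely monotone derivative. In particular, hyperbolic discounting is regular for $\alpha\ge2$. For $0<r<1$, define
\begin{equation}\label{eq:rho}
 \Phi(r)\coloneqq\sum_{k\ge0}\phi_kr^k,\qquad F(r)\coloneqq1-\frac1{\Phi(r)},\qquad f(r)\coloneqq\frac{F(r)^\alpha}{r^{\alpha-1}},\qquad \rho\coloneqq\sup_{0<r<1}f(r).
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that the discount function is regular.
\begin{enumerate}
\item If $\beta>\bc$, then $\displaystyle\sup_TC_T=\frac{\tbeta^{\alpha}}{1-\alpha(1-\tbeta)}$.
\item If $\beta=\bc$, then $C_T\to\infty$ and $C_T^{1/T}\to1$.
\item If $\beta<\bc$, then $C_T^{1/T}\to\rho>1$.
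\end{enumerate}
The lower bounds are given by weighted progress-based tasks. They hold without regularity whenever $d_{k+1}/d_k\to1$.
\end{theorem}

The quantities in \eqref{eq:rho} have a direct meaning. Take $\delta=1$ and a long progress-based task with $g_s=r^{s-1}$. At each step the agent postpones a fraction $F(r)$ of the remaining work, and its cost per step is multiplied by $f(r)$. Theorem~\ref{thm:main} says that, asymptotically, no convex task is worse than this one-parameter family.

Above the threshold, only the limit $\beta$ of a regular discount function affects $\sup_TC_T$. Below the threshold, its whole shape enters the rate. For example, $D(k)=1/(1+k)$ and $\alpha=2$ give $f(r)=r(2-r)^2$ and $\rho=32/27$.

For $\beta$--$\delta$ agents we obtain $C_T$ at every horizon. Let
\[
 \Gamma(z)\coloneqq\frac{(1+z)^{\alpha-1}}{(1+\tbeta z)^\alpha}.
\]

\begin{theorem}\label{thm:qh}
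For a $\beta$--$\delta$ agent, $C_1=1$ and
\begin{equation}\label{eq:recursion}
 C_{T+1}=\sup_{z>0}\ \Gamma(z)\bigl(\tbeta^\alpha z+C_T\bigr).
\end{equation}
If $\beta=\bc$, then $C_T\sim\sqrt{\tbeta^{2\alpha-1}T}$. If $\beta<\bc$, then $C_T=\Theta(\rho^T)$ with $\rho=\bc/\bigl(\alpha\beta(1-\tbeta)\bigr)$.
\end{theorem}

\section{Task Abandonment}\label{sec:abandon}
As in \cite{ak}, suppose now that completing the task earns a reward $R>0$ at step $T+1$, and that the agent can quit at any step at no further cost. Given a run, let $q_t$ be the minimum of \eqref{eq:perceived} divided by $D(T+1-t)$. The agent follows the run until the first step with $q_t>R$ and quits there. Thus it starts if and only if $R\ge q_1$, and it finishes if and only if $R\ge\max_tq_t$.

Akagi and Kurashima determine when these two rewards differ on the unweighted progress-based task. We determine how far apart they can be on convex tasks.

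\begin{definition}
The \emph{abandonment gap} $G_T$ is the supremum of $\max_tq_t/q_1$ over all runs on all $\alpha$-convex tasks with horizon $T$ and $\OPT>0$.
\end{definition}

\begin{theorem}\label{thm:gap}
\leavevmode
\begin{enumerate}
\item For a $\beta$--$\delta$ agent with $\beta\ge\bc$, we have $G_T=1/\beta$ for every $T\ge2$.
\item For every discount function, $d_TC_T/T\le G_T\le C_T/d_T$. In particular, for a regular discount function, $G_T$ is bounded if $\beta>\bc$, and $G_T^{1/T}\to\rho>1$ if $\beta<\bc$.
\end{enumerate}
\end{theorem}

Part (a) gives a design rule that requires no knowledge of the task beyond convexity: take any reward for which the agent is willing to start, and divide it by $\beta$.

Following \cite{amk,ak}, we call a reward \emph{exploitative} if the agent works toward it but never receives it. Let $W_T$ be the supremum of the long-run cost paid before quitting, divided by the long-run value $\delta^TR$ of the reward. The supremum is over all $\alpha$-convex tasks with horizon $T$, runs and rewards for which the agent quits.

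\begin{theorem}\label{thm:exploit}
For every discount function, $W_T\le\min\{C_T,\sum_{k=1}^Td_k\}$. For a $\beta$--$\delta$ agent, $W_T$ is bounded if $\beta>\bc$, and $W_T=\Theta(T)$ if $\beta<\bc$.
\end{theorem}

\section{General Discount Functions}
We now drop regularity. The worst case over tasks of all dimensions is still a convex optimization problem with $O(T^2)$ variables and constraints.

\begin{theorem}\label{thm:program}
For every discount function, $C_T$ is the supremum of $\sum_{s=1}^Tz^T_s$ over arrays $z^t_s\ge0$ $(0\le t\le T,\ 1\le s\le T)$ that satisfy $\sum_sz^0_s\le1$, $z^t_s=z^s_s$ for $t\ge s$, and
\begin{equation}\label{eq:program}
 \sum_{s=t}^Td_{s-t}\,z^t_s\le\sum_{s=t}^Td_{s-t}\,(z^t_s)^{1-1/\alpha}(z^j_s)^{1/\alpha}\qquad(1\le t\le T,\ t-1\le j\le T).
\end{equation}
\end{theorem}

For $t\ge1$, the variable $z^t_s$ is the long-run cost that self $t$ plans for step $s$. The row $z^0$ is the benchmark plan.

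Among all biases with limit $\beta$, the $\beta$--$\delta$ bias is pointwise the strongest. One might therefore expect the bound of Theorem~\ref{thm:main}(a) to hold for all of them. Part (b) of the next theorem shows that it does not.

\begin{theorem}\label{thm:shape}
\leavevmode
\begin{enumerate}
\item Suppose that $d_k^2\le d_{k-1}d_{k+1}$ for all $k\ge1$ and that $\beta>1-(1-1/\alpha)^\alpha$. Then, for every $T$,
\[
 C_T\le\frac{\beta}{1-(1-\beta)\bigl(\frac{\alpha}{\alpha-1}\bigr)^\alpha}.
\]
\item For every $\alpha>1$ and $\beta\in(0,1)$ there is an $N$ such that the bias with $d_k=1$ for $k<N$ and $d_k=\beta$ for $k\ge N$ has $\liminf_TC_T^{1/T}>1$.
\end{enumerate}
\end{theorem}

For $\alpha=2$, part (a) gives $C_T\le\beta/(4\beta-3)$ for every agent with decreasing impatience and $\beta>3/4$. In the task constructed for part (b), the agent always plans a period of hard work about $N$ steps ahead. It postpones that period by one step at every step, and a cost due at the deadline compounds in the meantime.

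\section{Comparison to Previous Models}
\paragraph{Task Graphs}
On graphs, every $\beta<1$ has an exponential cost ratio \cite{ko}. Our formulas recover that rate in the limit of linear costs: as $\alpha\to1$ with $\beta$ fixed, $\bc\to1$ and the rate in Theorem~\ref{thm:qh} tends to $1/\beta$. A bounded ratio therefore needs the curvature of the cost as well as divisibility. As $\alpha$ grows, $\bc$ decreases to $1/e$. For $\alpha\ge2$ it is at most $1/2$, the lower end of the empirical range of $\beta$ quoted in \cite{ak}.

\paragraph{Progress-based Tasks}
On the unweighted task, abandonment is possible exactly when $\beta$ is below a threshold $\beta_0(\delta)>\bc$ \cite{ak}. Theorem~\ref{thm:gap} shows that abandonment with $\bc\le\beta<\beta_0(\delta)$ is always cheap to prevent. Our worst-case quantities do not depend on $\delta$, which is consistent with the finding of \cite{ak} that $\delta$ matters for a fixed task. Changing $\delta$ amounts to rescaling the cost of each step, and this maps the class of convex tasks onto itself.

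\paragraph{Hyperbolic Discounting}
Exploitative rewards can increase final progress under $\beta$--$\delta$ discounting but not in the continuous-time hyperbolic model \cite{akk}, a contrast discussed in \cite{ak}. A related separation holds over convex tasks. A hyperbolic agent has an exponential cost ratio for every $\kappa>0$, as does a $\beta$--$\delta$ agent with $\beta<\bc$. However, Theorem~\ref{thm:exploit} gives $W_T=O(\log T)$ for the first agent and $W_T=\Theta(T)$ for the second. The hyperbolic agent values a distant reward too little to work much for it.

\section{Conclusion}
We determined the worst-case cost ratio of naive $\beta$--$\delta$ agents on $\alpha$-convex tasks at every horizon. For all regular discount functions we found its supremum above the threshold $\bc$ and its exponential rate below it. In each case weighted progress-based tasks give the worst case, so their analysis provides guarantees for tasks that have no closed form.

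Two cases remain open. For log-convex discount functions that are not regular, we do not know when $C_T$ is bounded in the range $\bc<\beta\le1-(1-1/\alpha)^\alpha$. For hyperbolic discounting with $\alpha<2$, we have shown exponential growth but have not found its exact rate. Theorem~\ref{thm:program} reduces both questions to the asymptotics of an explicit convex program.

\clearpage
\appendix
\section{An Inequality between Plans}\label{app:plans}
Replacing $c_s$ by $\delta^{s-1}c_s$ and $\delta$ by $1$ preserves the runs, $J$ and $\OPT$. It is a bijection on $\alpha$-convex tasks and on weighted progress-based tasks. If we also replace $R$ by $\delta^TR$, it preserves the decision to quit and the ratios $q_t/q_1$. We therefore assume $\delta=1$ in all proofs.

Sums over $s$ are restricted to $1\le s\le T$, and we set $d_k=\phi_k=1$ for $k<0$. Fix a run and extend it to all $t\in\Z$. For $t>T$, let $a^t=a^T$. For $t\le0$, let $a^t$ minimize $\sum_sd_{s-t}c_s(a)$ over $K$; this is the plan that the agent would make before the task begins. Write
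\[
 y^t_s\coloneqq c_s(a^t)^{1/\alpha},\qquad \hat c_s\coloneqq c_s(a^T),\qquad P_t\coloneqq\sum_{s\ge t}d_{s-t}(y^t_s)^\alpha,
\]
with $\hat c_t=0$ for $t\notin\{1,\dots,T\}$. We have $(y^j_s)^\alpha=\hat c_s$ whenever $s\le j$, and the plan $a^j$ is feasible for self $t$ whenever $j\ge t-1$.

Given positive numbers $(\pi_t)_{t\in\Z}$, define
\[
 h^t_s\coloneqq\pi_{\min\{s,t\}}\,\phi_{s-t},\qquad \xi^t_s\coloneqq(y^t_s/h^t_s)^\alpha,\qquad U_t\coloneqq\sum_sh^t_s\xi^t_s.
\]
Since $\phi_k^{1-\alpha}=d_k$, we have
\begin{equation}\label{eq:U}
 U_t=\sum_{s<t}\pi_s^{1-\alpha}\hat c_s+\pi_t^{1-\alpha}P_t .
\end{equation}

\begin{lemma}\label{lem:key}
For all integers $t$ and $j\ge t-1$,
\begin{gather}
 \sum_{s\ge t}d_{s-t}(y^t_s)^{\alpha-1}(y^j_s-y^t_s)\ge0,\label{eq:foc}\\
 U_j-U_t+(\alpha-1)\sum_{s\ge t}\xi^t_s\,(h^j_s-h^t_s)\ge0.\label{eq:key}
\end{gather}
Inequality \eqref{eq:foc} also holds with $a^j$ replaced by any plan that is feasible for self $t$.
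\end{lemma}

\begin{proof}
For $\varepsilon\in[0,1]$, the plan $(1-\varepsilon)a^t+\varepsilon a^j$ is feasible for self $t$. Optimality of $a^t$ and convexity of the efforts give
\[
 P_t\le\sum_{s\ge t}d_{s-t}\bigl((1-\varepsilon)y^t_s+\varepsilon y^j_s\bigr)^\alpha,
\]
with equality at $\varepsilon=0$. Taking the right derivative at $0$ proves \eqref{eq:foc}. Only the feasibility of $a^j$ was used.

For $s\ge t$ we have $d_{s-t}(y^t_s)^{\alpha-1}=\pi_t^{\alpha-1}(\xi^t_s)^{1-1/\alpha}$. Hence \eqref{eq:foc} and the arithmetic--geometric mean inequality give
\[
 \alpha\sum_{s\ge t}h^t_s\xi^t_s\le\alpha\sum_{s\ge t}h^j_s(\xi^t_s)^{1-1/\alpha}(\xi^j_s)^{1/\alpha}\le\sum_{s\ge t}h^j_s\bigl((\alpha-1)\xi^t_s+\xi^j_s\bigr).
\]
The terms with $s<t$ in $U_j$ and $U_t$ coincide, so this is \eqref{eq:key}.
\end{proof}

When $\pi_t\equiv1$, we have $U_t=\sum_sd_{s-t}(y^t_s)^\alpha$ and $h^{t+1}_s\le h^t_s$, so $U_t$ is nondecreasing by \eqref{eq:key}. It equals $J$ for $t\ge T$, and it lies between $\beta\,\OPT$ and $d_{1-t}\OPT$ for $t\le0$. Telescoping gives
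\begin{equation}\label{eq:telescope}
 \sum_{t\in\Z}(U_{t+m}-U_t)=m\,(J-\beta\,\OPT)\qquad(m\in\Z,\ \pi_t\equiv1).
\end{equation}

We also need the agent's behavior on a weighted progress-based task. By H\"older's inequality, as in \cite{ak}, the unique optimal plan of self $t$ divides the remaining progress among the steps $s\ge t$ in proportion to $\phi_{s-t}g_s$. Likewise, $\OPT=\theta^\alpha(\sum_sg_s)^{1-\alpha}$.

\section{Proof of Theorem~\ref{thm:reduction}}
\begin{proof}
We construct the progress-based task backward in time. Set $\pi_t=1$ for $t\ge T$. For $t=T,T-1,\dots$, including all $t\le0$, set
\begin{equation}\label{eq:pi}
 g_t\coloneqq\frac{\hat c_t}{\pi_t^\alpha},\qquad
 \pi_{t-1}\coloneqq\pi_t\,\frac{\sum_{s\ge t}\phi_{s-t}g_s}{\sum_{s\ge t}\phi_{s-t+1}g_s}.
\end{equation}
Then $\theta\coloneqq\sum_sh^t_sg_s$ does not depend on $t$. Consider the task with goal $\theta$ and productivities $g_1,\dots,g_T$. The vector $(h^t_sg_s)_s$ sums to $\theta$, agrees with $(h^{t-1}_sg_s)_s$ for $s<t$, and is proportional to $\phi_{s-t}g_s$ for $s\ge t$. It is therefore the plan of self $t$ on this task. The agent pays $\pi_t^\alpha g_t=\hat c_t$ at step $t$, as required, and its perceived cost is $P'_t=\pi_t^{\alpha-1}\sum_{s\ge t}h^t_sg_s$.

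It remains to compare the optima. We have $\xi^t_s=g_s$ for $s\le t$, so
\[
 E_t\coloneqq U_t-\theta=\sum_{s>t}h^t_s(\xi^t_s-g_s)=\pi_t^{1-\alpha}(P_t-P'_t).
\]
For $j\ge t-1$ we have $\sum_{s\ge t}g_s(h^j_s-h^t_s)=0$. Hence \eqref{eq:key} becomes
\begin{equation}\label{eq:E}
 E_j-E_t+(\alpha-1)\sum_{s>t}(\xi^t_s-g_s)(h^j_s-h^t_s)\ge0.
\end{equation}
In particular, $E_{T-1}\ge E_T=0$.

Let $t<T$. The hypothesis implies $\phi_{k+1}+p\phi_{k-1}=(1+p)\phi_k$ for $k\ge1$. Thus, for $s>t$,
\begin{equation}\label{eq:three}
 h^t_s=\nu_th^{t-1}_s+\lambda_th^{t+1}_s,\qquad
 \nu_t\coloneqq\frac{\pi_t}{(1+p)\pi_{t-1}},\quad\lambda_t\coloneqq\frac{p\,\pi_t}{(1+p)\pi_{t+1}}.
\end{equation}
We claim that $\nu_t+\lambda_t\ge1$. Since $\phi_{k+1}\le\phi_k+\kappa\le\phi_1\phi_k$, equation \eqref{eq:pi} gives $\pi_{t-1}\phi_1\ge\pi_t$. Put $Q=\sum_{s>t}g_sh^t_s>0$. Because $\theta$ does not depend on $t$,
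\[
 \sum_{s>t}g_sh^{t+1}_s=Q,\qquad\sum_{s>t}g_sh^{t-1}_s=Q-g_t(\pi_{t-1}\phi_1-\pi_t)\le Q.
\]
Multiplying \eqref{eq:three} by $g_s$ and summing gives $Q\le(\nu_t+\lambda_t)Q$, which proves the claim.

Now add \eqref{eq:E} for $j=t-1$ and $j=t+1$ with weights $\nu_t$ and $\lambda_t$. By \eqref{eq:three},
\[
 \nu_t(E_{t-1}-E_t)\ge\lambda_t(E_t-E_{t+1})+(\alpha-1)(\nu_t+\lambda_t-1)E_t.
\]
Backward induction yields $E_{t-1}\ge E_t\ge0$, and hence $P_t\ge P'_t$, for all $t\le T$. As $t\to-\infty$, we have $d_{s-t}/d_{-t}\to1$ for each $s$. So $P_t/d_{-t}$ and $P'_t/d_{-t}$ converge to the optima of the two tasks. This proves the first statement.

For the second statement, take any run and add $\varepsilon>0$ to every cost function. The runs do not change. The task stays $\alpha$-convex, because $(c_s+\varepsilon)^{1/\alpha}$ is a nondecreasing convex function of $c_s^{1/\alpha}$. Apply the first statement and let $\varepsilon\to0$.
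\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\subsection{Lower Bounds}
In this subsection we assume only that $d_{k+1}/d_k\to1$, so that $\Phi$ has radius of convergence $1$. This holds for regular discount functions, since $\phi$ is then nondecreasing and concave on $k\ge0$. The function $f$ extends continuously to $[0,1]$ with $f(0)=0$ and $f(1)=1$. By Abel's theorem, $1/((1-r)\Phi(r))\to\tbeta$ as $r\to1$. Therefore
\begin{equation}\label{eq:expand}
 1-F(r)=(\tbeta+o(1))(1-r),\qquad 1-f(r)=\bigl(1-\alpha(1-\tbeta)+o(1)\bigr)(1-r).
\end{equation}
The number $1-\alpha(1-\tbeta)$ has the sign of $\beta-\bc$. Hence $\rho>1$ if $\beta<\bc$. If $\beta\ge\bc$, then $\phi_k\le1/\tbeta$ gives $f(r)\le\Gamma((1-r)/r)$. Also $\Gamma\le1$ in this case, because $(1+z)^{1-1/\alpha}\le1+(1-1/\alpha)z\le1+\tbeta z$. So $\rho=1$ if $\beta\ge\bc$.

Fix $r\in(0,1)$ and take the weighted progress-based task with $\theta=1$ and $g_s=r^{s-1}$. Let $\Phi_n=\sum_{k=0}^n\phi_kr^k$. At step $t$ the agent does a fraction $1/\Phi_{T-t}$ of the remaining work. The work left for the last step is $\prod_{n=1}^{T-1}(1-1/\Phi_n)$. The factors are positive and $\sum_n(\Phi(r)-\Phi_n)<\infty$, so this product is $\Omega(F(r)^T)$. Since $\OPT\le1$, we obtain $C_T=\Omega(f(r)^T)$. Thus
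\[
 \liminf_TC_T^{1/T}\ge\rho.
\]
For fixed $t$ and $T\to\infty$, we also have $\hat c_t\to(1-F(r))^\alpha f(r)^{t-1}$ and $\OPT\to(1-r)^{\alpha-1}$. By Fatou's lemma,
\[
 \sup_TC_T\ge\frac{(1-F(r))^\alpha}{(1-r)^{\alpha-1}}\sum_{n\ge0}f(r)^n.
\]
Let $r\to1$ and use \eqref{eq:expand}. The right-hand side tends to $\tbeta^\alpha/(1-\alpha(1-\tbeta))$ if $\beta>\bc$, and to $\infty$ if $\beta=\bc$.

It remains to prove the upper bound in (a) and the bound $\limsup_TC_T^{1/T}\le\rho$. We do so by taking nonnegative combinations of the inequalities \eqref{eq:key}.

\subsection{Multipliers}
Let $\mathcal H$ be the set of functions $\int_{[0,1]}(1-px)^{-1}d\eta(p)$ with $\eta$ a nonzero finite positive measure. A \emph{Pick function} is an analytic function on the upper half-plane with nonnegative imaginary part. It is said to be analytic on an interval if it continues analytically across the interval with real values. We use the following result of Liu and Pego \cite[Theorem~1]{liupego}. For a real sequence with generating function $B$, these conditions are equivalent:
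\begin{enumerate}[label=(\roman*)]
\item the sequence is the moment sequence of a finite positive measure on $[0,1]$;
\item $B$ is a Pick function that is analytic and nonnegative on $(-\infty,1)$;
\item $xB(x)$ is a Pick function that is analytic on $(-\infty,1)$.
\end{enumerate}
Call a power series $M(x)=\nu-\sum_{m\ge1}\mu_mx^m$ \emph{admissible} if $\nu>0$, $\mu_1\ge\mu_2\ge\dots\ge0$ and $\sum_m\mu_m<\infty$.

\begin{lemma}\label{lem:pick}
If $B\in\mathcal H$, then $B/(1+B)\in\mathcal H$ and $1/B$ is admissible.
\end{lemma}

\begin{proof}
The function $B$ is positive on $(-\infty,1)$. On the upper half-plane it is either a positive constant or has positive imaginary part. Hence $1-1/(1+B)$ satisfies (ii), which proves the first claim. Similarly, $1/B(0)-1/B(x)=\sum_{m\ge1}\mu_mx^m$ is a Pick function that is analytic on $(-\infty,1)$. By (iii), $(\mu_{m+1})_{m\ge0}$ is a moment sequence on $[0,1]$, so it is nonnegative and nonincreasing. Finally, $1/B>0$ on $[0,1)$ gives $\sum_m\mu_m\le1/B(0)$.
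\end{proof}

Fix $\sigma\in(0,1]$ and take $\pi_t=\sigma^{-t}$. Then $h^t_s=\sigma^{-s}\psi_{s-t}$, where $\psi_k=\sigma^k\phi_k$ for $k\ge0$ and $\psi_k=1$ for $k\le0$. Let $M$ be admissible and put $\lambda_m=\mu_m-\mu_{m+1}\ge0$. Add \eqref{eq:key} for $j=t-1$ with weight $\nu$ and for $j=t+m$ with weight $\lambda_m$. This gives
\begin{equation}\label{eq:combined}
 \nu(U_{t-1}-U_t)+\sum_{m\ge1}\lambda_m(U_{t+m}-U_t)+(\alpha-1)\sum_{s\ge t}\sigma^{-s}\ell_{s-t}\,\xi^t_s\ge0,
\end{equation}
where
\[
 \ell_k\coloneqq\nu(\psi_{k+1}-\psi_k)+\sum_{m\ge1}\lambda_m(\psi_{k-m}-\psi_k)=\nu(\psi_{k+1}-\psi_k)-\sum_{m\ge1}\mu_m(\psi_{k-m+1}-\psi_{k-m}).
\]
In terms of generating functions,
\begin{equation}\label{eq:ell}
 \sum_{k\ge0}\ell_kx^k=M(x)\sum_{k\ge0}(\psi_{k+1}-\psi_k)x^k.
\end{equation}
Regularity says that $S(x)\coloneqq\sum_{k\ge0}(\phi_{k+1}-\phi_k)x^k$ belongs to $\mathcal H$.

\subsection{Upper Bound in Case (a)}
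Take $\sigma=1$ and $M=1/S$, which is admissible by Lemma~\ref{lem:pick}. By \eqref{eq:ell}, $\ell_0=1$ and $\ell_k=0$ for $k\ge1$. The last term of \eqref{eq:combined} is therefore $(\alpha-1)\hat c_t$. Moreover,
\[
 \nu-\sum_mm\lambda_m=\nu-\sum_m\mu_m=\frac1{S(1)}=\frac{\tbeta}{1-\tbeta}.
\]
Summing \eqref{eq:combined} over $t\in\Z$ and using \eqref{eq:telescope}, we obtain
\[
 \frac{\tbeta}{1-\tbeta}\,(J-\beta\,\OPT)\le(\alpha-1)J.
\]
Since $\beta\tbeta=\tbeta^\alpha$, this is $(1-\alpha(1-\tbeta))J\le\tbeta^\alpha\OPT$, as required.

\subsection{Upper Bound in Cases (b) and (c)}
\paragraph{Choice of the multipliers.}
From $(1-x)\Phi(x)=1+xS(x)$ we get
\[
 w(x)\coloneqq\frac{x}{F(x)}=1-(1-x)\frac{S(x)}{1+S(x)}.
\]
By Lemma~\ref{lem:pick}, $S/(1+S)=\int(1-px)^{-1}d\eta(p)$ for some nonzero $\eta$. This function is bounded on $[0,1)$, so $\eta$ has no atom at $1$. Hence, for every $r\in(0,1)$,
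\[
 B(x)\coloneqq\frac{w(r)-w(x)}{r-x}=\int\frac{1-p}{(1-pr)(1-px)}\,d\eta(p)\in\mathcal H.
\]
Fix $r\in(0,1)$ with $f'(r)>0$, and set
\[
 u\coloneqq F(r),\qquad\sigma\coloneqq w(r)=\frac ru,\qquad\chi\coloneqq\frac{rF'(r)}{F(r)},\qquad M(x)\coloneqq\frac1{B(\sigma x)}-u.
\]
Both $u$ and $\sigma$ lie in $(0,1)$. We have $B(r)=w'(r)=(1-\chi)/u$, so $\chi<1$. The condition $f'(r)>0$ means that $\chi>1-1/\alpha$. Thus
\begin{equation}\label{eq:Mu}
 M(u)=\frac{u\chi}{1-\chi}>(\alpha-1)u.
\end{equation}
By Lemma~\ref{lem:pick} and $\sigma<1$, the coefficients $\mu_m$ of $M$ are nonnegative, nonincreasing and summable. So $M$ is nonincreasing on $[0,1]$, and $\nu=M(0)\ge M(u)>0$. Hence $M$ is admissible.

Write $\tilde F=F(\sigma x)$ and $\Psi=\sum_{k\ge0}\psi_kx^k=\Phi(\sigma x)=1/(1-\tilde F)$. Using $w(\sigma x)=\sigma x/\tilde F$, we compute
\[
 M(x)=\frac{x(u-\tilde F)}{\tilde F-x},\qquad
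 \sum_{k\ge0}(\psi_{k+1}-\psi_k)x^k=\frac{(1-x)\Psi-1}{x}=\Psi\,\frac{\tilde F-x}{x}.
\]
The product is $\Psi(u-\tilde F)=1-(1-u)\Psi$. By \eqref{eq:ell},
\[
 \ell_k=\mathbf 1[k=0]-(1-u)\psi_k\qquad(k\ge0).
\]
Put $\tilde c_t=\sigma^{(\alpha-1)t}\hat c_t$ and $\tilde P_t=\sigma^{(\alpha-1)t}P_t$. The last term of \eqref{eq:combined} then equals $(\alpha-1)\bigl(\tilde c_t-(1-u)\tilde P_t\bigr)$.

\paragraph{Summation over time.}
By \eqref{eq:Mu} and the intermediate value theorem, there is $v\in(u,1)$ with
\begin{equation}\label{eq:v}
 M(v)=(\alpha-1)(1-u)\frac{v}{1-v}.
\end{equation}
Define the finite sums $X=\sum_{t\ge1}v^{-t}\tilde c_t$ and $Y=\sum_{t\ge1}v^{-t}\tilde P_t$, and let $Z=X-(1-v)Y$. By \eqref{eq:U}, for $m\ge1$,
\[
 U_{t+m}-U_t=\tilde c_t+\dots+\tilde c_{t+m-1}+\tilde P_{t+m}-\tilde P_t.
\]
Since $\tilde c_t,\tilde P_t\ge0$, $\tilde c_0=0$ and $\tilde P_0=P_0$, it follows that
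\[
 \sum_{t\ge1}v^{-t}(U_{t+m}-U_t)\le\frac{1-v^m}{1-v}\,Z,\qquad
 \sum_{t\ge1}v^{-t}(U_{t-1}-U_t)=\frac{P_0-Z}{v}.
\]
Also $\sum_m\lambda_m(1-v^m)/(1-v)=\sum_m\mu_mv^{m-1}=(\nu-M(v))/v$. Multiply \eqref{eq:combined} by $v^{-t}$ and sum over $t\ge1$. By \eqref{eq:v} the terms in $Y$ cancel, and we get
\[
 0\le\frac{\nu P_0}{v}-\frac{M(v)}{v}Z+(\alpha-1)\bigl(X-(1-u)Y\bigr)=\frac{\nu P_0}{v}-(\alpha-1)\frac{v-u}{1-v}\,X.
\]
Now $P_0\le\OPT$, and $X=\sum_t\rho_r^{-t}\hat c_t$ with $\rho_r\coloneqq v/\sigma^{\alpha-1}=f(r)\,v/u$. Therefore
\begin{equation}\label{eq:rate}
 C_T\le\frac{\nu(1-v)}{(\alpha-1)v(v-u)}\,\max\{1,\rho_r\}^T,
\end{equation}
where $\nu$, $u$ and $v$ do not depend on $T$.

\paragraph{Choice of $r$.}
Let $r^*>0$ be the smallest maximizer of $f$ on $[0,1]$. By the mean value theorem, there is a sequence of points $r<r^*$ converging to $r^*$ with $f'(r)>0$. We claim that $v/u\to1$ along this sequence. If $r^*=1$, then $u\to1$, and the claim follows from $u<v<1$. If $r^*<1$, then $f'(r^*)=0$, so $\chi\to1-1/\alpha$. By \eqref{eq:Mu}, \eqref{eq:v} and $M(v)\le M(u)$,
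\[
 1<\frac vu\le\frac{v(1-u)}{u(1-v)}\le\frac{\chi}{(\alpha-1)(1-\chi)}\to1.
\]
Thus $\rho_r\to\rho\ge1$, and \eqref{eq:rate} gives $\limsup_TC_T^{1/T}\le\rho$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:qh}}
\begin{proof}
Clearly $C_1=1$. By Theorem~\ref{thm:reduction}, it suffices to consider weighted progress-based tasks. Take one with horizon $T+1$, and put $z=g_1/\sum_{s>1}g_s$. In the first step the agent does a fraction $\tbeta z/(1+\tbeta z)$ of the work. Let $\OPT'$ be the optimum of the task that remains. Substituting into the formulas of Appendix~\ref{app:plans} gives
\begin{equation}\label{eq:onestep}
 \hat c_1=\tbeta^\alpha z\,\Gamma(z)\,\OPT,\qquad\OPT'=\Gamma(z)\,\OPT.
\end{equation}
The cost ratio of the remaining task depends only on $g_2,\dots,g_{T+1}$, and $z>0$ can be chosen independently of these. This proves \eqref{eq:recursion}. Note that $z\Gamma(z)$ is bounded.

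Suppose that $\beta<\bc$. For a $\beta$--$\delta$ agent, $f(r)=\Gamma((1-r)/r)$, so $\rho=\sup_z\Gamma(z)$. Differentiation shows that the maximum is attained at $z=(\alpha-1-\alpha\tbeta)/\tbeta$ and equals $\bc/(\alpha\beta(1-\tbeta))$. By \eqref{eq:recursion}, $\rho C_T\le C_{T+1}\le\rho C_T+O(1)$. Since $\rho>1$, we get $C_T=\Theta(\rho^T)$.

Suppose that $\beta=\bc$. Then $\Gamma$ is strictly decreasing and $\Gamma(z)=1-\tbeta z^2/2+O(z^3)$ as $z\to0$. We have
\[
 C_{T+1}-C_T=\sup_{z>0}\bigl[\tbeta^\alpha z\Gamma(z)-C_T(1-\Gamma(z))\bigr].
\]
By Theorem~\ref{thm:main}(b), $C_T\to\infty$. So for each $\varepsilon>0$ and all large $T$, the supremum can be restricted to $z\le\varepsilon$. It is therefore asymptotic to $\max_z[\tbeta^\alpha z-C_T\tbeta z^2/2]=\tbeta^{2\alpha-1}/(2C_T)$. Hence $C_{T+1}^2-C_T^2\to\tbeta^{2\alpha-1}$, which gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:gap}}
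\begin{proof}
With $\delta=1$ we have $q_t=P_t/d_{T+1-t}$.

(a) Here $q_t/q_1=P_t/P_1$. Take $\pi_t\equiv1$, and for $t\ge0$ let $V_t=\sum_{s>t}c_s(a^t)$. Then $V_0=\OPT$ and $U_t=\sum_{s\le t}\hat c_s+\beta V_t$. For $t\ge1$, inequality \eqref{eq:key} with $j=t-1$ gives
\[
 \hat c_t+\beta(V_t-V_{t-1})\le(\alpha-1)(1/\tbeta-1)\,\hat c_t\le\hat c_t,
\]
where the last step uses $\beta\ge\bc$. So $V_t$ is nonincreasing. Since $a^{t-1}$ is feasible for self $t$,
\[
 P_t\le V_{t-1}\le\OPT\le P_1/\beta.
\]
A task with a single plan, whose only positive cost is at step $2$, has $P_2=P_1/\beta$.

(b) We have $d_TP_t/P_1\le q_t/q_1\le P_t/P_1$ and $d_T\OPT\le P_1\le\OPT$. Also $\hat c_t\le P_t\le J$, because $a^T$ is feasible for every self. Hence $J/T\le\max_tP_t\le J$, and both bounds follow. For a regular discount function, $\phi_T=O(T)$, so $d_T^{1/T}\to1$. The remaining claims follow from Theorem~\ref{thm:main} and $d_T\ge\beta$.
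\end{proof}

\section{Proof of Theorem~\ref{thm:exploit}}
\begin{proof}
If the agent starts, then $d_T\OPT\le P_1\le d_TR$. It therefore pays at most $J\le C_T\OPT\le C_TR$. At each step $t$ that it executes, it also pays $\hat c_t\le P_t\le d_{T+1-t}R$. This proves the general bound. Together with Theorem~\ref{thm:main}(a), it gives both upper bounds for $\beta$--$\delta$ agents.

Consider a $\beta$--$\delta$ agent with $\beta<\bc$. Then $\sup_z\Gamma(z)>1$ and $\Gamma(z)\to0$ as $z\to\infty$, so $\Gamma(z)=1$ for some $z>0$. Take the weighted progress-based task with $g_T=1$ and $g_t=z\sum_{s>t}g_s$ for $t<T$. By \eqref{eq:onestep}, the optimum of the remaining task equals $\OPT$ before every step. For $t<T$ we have $\hat c_t=\tbeta^\alpha z\,\OPT$ and $P_t=(\tbeta^\alpha z+\beta)\OPT=P_1$. Moreover $P_1<\OPT=P_T$, because the optimal plan has positive costs after the first step and self $1$ discounts them. With $R=P_1/\beta$, the agent quits exactly at step $T$. By then it has paid $(T-1)\tbeta^\alpha z\,\OPT\ge(T-1)\tbeta^\alpha z\beta R$.
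\end{proof}

\section{Proof of Theorem~\ref{thm:program}}
\begin{proof}
Take a run and scale the costs so that $\OPT=1$. Let $z^t_s=c_s(a^t)$ for $t\ge1$, and let $z^0$ be the cost vector of an optimal plan. That plan is feasible for self $1$. The constraints \eqref{eq:program} are then instances of \eqref{eq:foc}, and the objective equals $J$.

Conversely, take a feasible array with positive objective and put $y^t_s=(z^t_s)^{1/\alpha}$. We build a divisible version of the fan graph of \cite{ko}. Let $K=\{a\in[0,1]^T:\sum_ia_i\le1\}$ and
\[
 c_s(a)^{1/\alpha}=\sum_{i=1}^sa_i\,y^{i-1}_s+\Bigl(1-\sum_{i=1}^sa_i\Bigr)y^s_s.
\]
The efforts are affine and nonnegative, so the task is $\alpha$-convex. Let $e^j$ be the $(j+1)$-th unit vector for $0\le j<T$, and let $e^T=0$. The plan $e^j$ has effort $y^j_s$ at step $s$.

If the first $t-1$ actions are $0$, the feasible set of self $t$ is the convex hull of $e^{t-1},\dots,e^T$. Its perceived cost is convex and differentiable. By \eqref{eq:program}, the derivative at $e^t$ in the direction of each vertex is nonnegative. So $e^t$ is optimal, and its $t$-th action is $0$. By induction, $(e^1,\dots,e^T)$ is a run. It has $J=\sum_sz^T_s>0$, and hence $0<\OPT\le\sum_sz^0_s\le1$. Thus $C_T\ge\sum_sz^T_s$.
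\end{proof}

\section{Proof of Theorem~\ref{thm:shape}}
\subsection{Log-Convex Discount Functions}
\begin{proof}[Proof of (a)]
Take $\pi_t\equiv1$. For $k\ge1$, let $b_k=d_{k-1}-d_k$ and $\mu_k=b_k/d_k$. Then $\sum_kb_k=1-\beta$. The sequence $(\mu_k)$ is summable, and it is nonincreasing by log-convexity. Put $\lambda_m=\mu_m-\mu_{m+1}$, $\hat y_s=\hat c_s^{1/\alpha}$, and
\[
 Y\coloneqq\sum_s\sum_{k\ge1}b_k\,(y^{s-k}_s)^\alpha,
\]
which is finite because the costs are bounded. Since $a^t$ is feasible for self $t+1$, we have $U_{t+1}-U_t\le\sum_{s>t}b_{s-t}(y^t_s)^\alpha$. By \eqref{eq:telescope},
\begin{equation}\label{eq:JY}
 J-\beta\,\OPT\le Y.
\end{equation}

We next bound $Y$ in terms of $J$. Let $\Delta(x,y)=x^\alpha-y^\alpha-\alpha y^{\alpha-1}(x-y)$, which is nonnegative for $x,y\ge0$. For $j>t$, inequality \eqref{eq:foc} gives
\[
 U_j-U_t\ge\sum_s\Bigl[(d_{s-j}-d_{s-t})(y^j_s)^\alpha+d_{s-t}\,\Delta(y^j_s,y^t_s)\Bigr].
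\]
Every term is nonnegative. Keep only the terms with $t<s\le j$, for which $d_{s-j}=1$ and $y^j_s=\hat y_s$. Then
\[
 U_j-U_t\ge\sum_{t<s\le j}\Bigl[\hat c_s-\alpha d_{s-t}\,\hat y_s(y^t_s)^{\alpha-1}+(\alpha-1)d_{s-t}(y^t_s)^\alpha\Bigr].
\]
Set $j=t+m$, multiply by $\lambda_m$, and sum over $m\ge1$ and $t\in\Z$. With $\mu\coloneqq\sum_k\mu_k=\sum_mm\lambda_m$, equation \eqref{eq:telescope} yields
\[
 \mu\,(J-\beta\,\OPT)\ge\mu J-\alpha\sum_s\sum_{k\ge1}b_k\,\hat y_s(y^{s-k}_s)^{\alpha-1}+(\alpha-1)Y.
\]
By H\"older's inequality, $(\alpha-1)Y\le\alpha\bigl((1-\beta)J\bigr)^{1/\alpha}Y^{1-1/\alpha}$. Hence $Y\le\bigl(\frac\alpha{\alpha-1}\bigr)^\alpha(1-\beta)J$. Substituting this into \eqref{eq:JY} proves (a).
\end{proof}

\subsection{A Mild Bias with Exponential Cost}
\begin{proof}[Proof of (b)]
A $2$-convex task is $\alpha$-convex for $1<\alpha\le2$, so we may assume $\alpha\ge2$. For a large integer $N$, let
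\[
 L(i)\coloneqq\log(1+|i|),\qquad\varepsilon\coloneqq1/L(N),\qquad\zeta_k\coloneqq\max\{0,\,1-\varepsilon L(k-N)\}\quad(k\in\Z).
\]
Thus $\zeta_N=1$, and $\zeta_k=0$ unless $0<k<2N$. The sequence $\zeta$ will be the profile of planned effort.

\paragraph{Shifts of the profile.}
Let $m\ge1$. For $|i|>2m$ we have $|L(i)-L(i-m)|\le2m/|i|$, and the squares of these terms sum to at most $4m$. For $|i|\le2m$, apply $(x-y)^2\le x^2+y^2$ to the nonnegative numbers $L(3m)-L(i)$ and $L(3m)-L(i-m)$. These terms contribute at most
\[
 2\sum_{|i|\le3m}\log^2\frac{1+3m}{1+|i|}\le4(1+3m)\int_0^1\log^2x\,dx\le32m.
\]
By symmetry in $m$, we conclude that
\begin{equation}\label{eq:shift}
 \sum_{k\in\Z}(\zeta_{k-m}-\zeta_k)^2\le36\,\varepsilon^2|m|\qquad(m\in\Z).
\end{equation}
For $\omega\ge1$ and $m\ge-1$, define
\[
 A_m(\omega)\coloneqq\sum_{k\in\Z}d_k\,\omega^{\alpha k}\,\zeta_k^{\alpha-1}(\zeta_{k-m}-\zeta_k).
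\]
For $x,y\in[0,1]$, Taylor's theorem gives $\alpha y^{\alpha-1}(x-y)\ge x^\alpha-y^\alpha-\frac{\alpha^2}2(x-y)^2$. With \eqref{eq:shift}, this implies
\[
 \alpha A_m(1)\ge\sum_{i\in\Z}(d_{i+m}-d_i)\zeta_i^\alpha-18\alpha^2\varepsilon^2|m|.
\]
For $m=-1$ the sum on the right equals $1-\beta$. For $m\ge1$ it equals $-(1-\beta)\sum_{i=N-m}^{N-1}\zeta_i^\alpha$, which is at least $-(1-\beta)m(1-\varepsilon\log2)$. Put $\gamma\coloneqq(1-\beta)(1-\frac\varepsilon2\log2)/\alpha>0$. For $m=-1$ and all $m\ge1$, we obtain
\[
 \alpha\bigl(A_m(1)+m\gamma\bigr)\ge|m|\Bigl((1-\beta)\frac\varepsilon2\log2-18\alpha^2\varepsilon^2\Bigr).
\]
Fix $N$ so large that the right-hand side is positive. We have $A_0\equiv0$ and $A_m\equiv A_{2N}$ for $m\ge2N$. By continuity of the finitely many functions $A_{-1},A_1,\dots,A_{2N}$, there is therefore an $\omega>1$ with
\begin{equation}\label{eq:slack}
 A_m(\omega)+m\gamma\ge0\qquad\text{for all }m\ge-1.
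\end{equation}

\paragraph{The task.}
Define $Q>0$ by $\beta Q^\alpha\log\omega=\gamma$. For $T>2N$, let $n=T-2N$. For $0\le t\le n$, set
\[
 y^t_s\coloneqq\omega^s\zeta_{s-t}\quad(1\le s<T),\qquad y^t_T\coloneqq Q\,\omega^t,
\]
and set $y^t\coloneqq y^n$ for $t>n$. Then $y^t_s=y^s_s$ for $t\ge s$.

We check \eqref{eq:program} for $z^t_s=(y^t_s)^\alpha$, in the equivalent form \eqref{eq:foc}. For $t>n$ it is trivial, and a constraint with $j>n$ coincides with the one for $j=n$. Let $1\le t\le n$ and $j=t+m\le n$ with $m\ge-1$. The support of $s\mapsto\zeta_{s-t}$ lies in $t<s<T$, and $d_{T-t}=\beta$. The left-hand side of \eqref{eq:foc} therefore equals
\[
 \omega^{\alpha t}\bigl[A_m(\omega)+\beta Q^\alpha(\omega^m-1)\bigr]\ge\omega^{\alpha t}\bigl[A_m(\omega)+m\gamma\bigr]\ge0,
\]
by $\omega^m-1\ge m\log\omega$ and \eqref{eq:slack}.

Finally, $\sum_sz^0_s$ does not depend on $T$, while $\sum_sz^T_s\ge Q^\alpha\omega^{\alpha(T-2N)}$. After scaling the array, Theorem~\ref{thm:program} gives $C_T=\Omega(\omega^{\alpha T})$.
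\end{proof}

\end{document}
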